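# An Integral Test Decides When Strongly Convex Losses Give RKHS-Norm Learning Rates for Unregularized Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the last iterate of the generalized gradient online classification algorithm in a reproducing kernel Hilbert space (RKHS), with deterministic step sizes and no regularization term. The loss is strongly convex, the target satisfies a source condition of order $r>1/2$, and the modulus of continuity of the generalized gradient is controlled by a concave function $\omega$. We prove that an RKHS-norm learning rate valid for all such problems exists if and only if**

$$\int_0^1\frac{da}{a\ln^2(2+\omega(a)/a)}=\infty .$$

**If the integral diverges and $\omega(a)/a$ is unbounded, the best worst-case mean square rate after $T$ examples is $\exp\{-(4\pi^2+o(1))I_T\}$, where $I_T$ is the same integral over $[T^{-1/4},1]$. For the sum of the least squares and hinge losses the integral converges. For this loss we construct a problem, whose target is a sum of at most three eigenfunctions, on which no square-summable or polynomially decaying step sequence gives mean square convergence in the RKHS norm.**

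***Index Terms*—Online learning, Strongly convex loss, Generalized gradient, Learning rates, Strong convergence**

## I. INTRODUCTION

An online algorithm uses each example once, and this economy can cost accuracy. Sheng, Duan and Ye [1] asked whether strong convexity of the loss, without differentiability, can win some of that accuracy back. We determine what strong convexity yields in the kernel norm when it is not helped by a regularization term.

Let $X\subset\mathbb R^n$ be compact, and let $K$ be a Mercer kernel on $X$ with RKHS $H_K$ and sections $K_x=K(x,\cdot)$. The examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$ and $L_Kf=\int f(x)K_x\,d\rho_X$. For a convex loss $V$ put

$$\mathcal E(f)=\int V(yf(x))\,d\rho,$$

and let $f^*$ minimize $\mathcal E$ over all measurable functions. The loss is *strongly convex with modulus* $c>0$ if $V(a)-ca^2/2$ is convex.

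**Definition 1.** Given $\lambda\ge0$, deterministic steps $\eta_t\ge0$ and a selection $G(a)\in\partial V(a)$, the generalized gradient online algorithm is $f_1=0$ and

$$f_{t+1}=f_t-\eta_t\big[G(y_tf_t(x_t))\,y_tK_{x_t}+\lambda f_t\big],\qquad t=1,\dots,T.\tag{1}$$

In [2,3] the contraction of (1) in $\|\cdot\|_K$ comes from $\lambda$. Theorem 1 of [1] asserts that $c$ can take over this role. For $\eta_t=1/t$ and $c<3$ it states $E\|f_{T+1}-f_\lambda\|_K^2=O(T^{-c/3})$, where $f_\lambda$ minimizes $\mathcal E+\frac\lambda2\|\cdot\|_K^2$.

That statement fails, because inequality (11) of [1] uses $\|\cdot\|_K$ where strong convexity only provides $\|\cdot\|_\rho$. For example, take a single input with $K=\sigma$, $y=1$ and $V(a)=(1-a)^2$. If $2\sigma+\lambda<1/3$, the error has order $T^{-2(2\sigma+\lambda)}$, which is not $O(T^{-2/3})$.

The question behind [1] remains. To isolate it we set $\lambda=0$, so that any contraction must come from the loss. We assume the usual source condition

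$$f^*=L_K^rg,\qquad g\in L^2(\rho_X),\quad r>1/2 .\tag{2}$$

For the least squares loss, (2) gives polynomial rates in $\|\cdot\|_K$ [4,5], by arguments that rely on the linearity of the recursion. For general losses, the analyses [6,7] of (1) with $\lambda=0$ bound the excess risk. Bai, Christmann and Shi [8] obtain RKHS-norm rates for locally strongly convex losses with Lipschitz derivative, using an algorithm that is regularized by truncating the kernel. We know of no such rate for (1) with $\lambda=0$ when $G$ is not Lipschitz. To cover that case we grade the losses as follows.

**Definition 2.** Let $\omega:(0,\infty)\to(0,\infty)$ be concave and nondecreasing, with $\omega(0+)>0$ allowed. The class $\mathcal V_\omega$ consists of the strongly convex losses for which there is an $L$ with

$$|G(a)-G(b)|\le L\big(|a-b|+\omega(|a-b|)\big),\qquad a\ne b .$$

For $s\ge0$ put

$$W(s)=\ln\big(2+e^s\omega(e^{-s})\big),\qquad I(s)=\int_0^sW^{-2}=\int_{e^{-s}}^1\frac{da}{a\ln^2(2+\omega(a)/a)}.\tag{3}$$

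The function $W$ is nondecreasing and 1-Lipschitz. It is bounded exactly when $\omega(a)=O(a)$. The class $\mathcal V_\omega$ contains the classification loss

$$V_\omega(a)=\tfrac12(1-a)^2+\Omega(1-a),\qquad \Omega(a)=\int_0^{\max(a,0)}\omega .$$

For $\omega\equiv1$ this is the least squares loss plus the hinge loss.

**Theorem 1.** Let $V\in\mathcal V_\omega$ and $\lambda=0$, and assume (2). If $W$ is unbounded, then for every $\Lambda<4\pi^2$ there is an $\varepsilon>0$ such that the steps $\eta_t=T^{-1/2-\varepsilon}$ give

$$E\|f_{T+1}-f^*\|_K^2\le C\exp\{-\Lambda I(\tfrac14\ln T)\}.\tag{4}$$

Here $C$ depends only on $V,\omega,\Lambda,r,\|g\|_\rho$ and $\sup_xK(x,x)$. If $W$ is bounded, steps of this form give a polynomial rate.

**Theorem 2.** Let $W$ be unbounded, $V=V_\omega$ and $\lambda=0$. Let $\Lambda>4\pi^2$, and let $\delta_T\in(0,1]$ tend to zero. There are a compact $X\subset\mathbb R$, a Mercer kernel $K$ and a distribution $\rho$, all independent of $T$, such that $f^*$ is a sum of at most three eigenfunctions of $L_K$, (2) holds for every $r$, and the following statements hold.

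(i) There is a $c_1>0$ such that, for all $T$ and all deterministic steps,

$$E\|f_{T+1}-f^*\|_K^2\ge c_1\delta_T\exp\{-\Lambda I(\tfrac14\ln T)\}.\tag{5}$$

(ii) If $I(\infty)<\infty$, then $\liminf_TE\|f_{T+1}-f^*\|_K^2>0$ for every square-summable step sequence and for every sequence $\eta_t=\eta_1t^{-\theta}$ with $\theta\ge0$.

(iii) For every $\alpha>0$, all large $T$ and all deterministic steps, $E\,\mathcal E(f_{T+1})-\mathcal E(f^*)\ge T^{-1/2-\alpha}$.

Since $\delta_T$ may decay arbitrarily slowly, (4) and (5) show that a rate valid for the whole class exists if and only if $I(\infty)=\infty$. They also identify the constant $4\pi^2$. Some examples follow.

| $\omega(a)$ near $0$ | Best worst-case rate |
|---|---|
| $a\ln(1/a)$ | $\exp\{-(\pi^2+o(1))\ln T/(\ln\ln T)^2\}$ |
| $a\exp(b\sqrt{\ln(1/a)})$, $b>0$ | $(\ln T)^{-4\pi^2/b^2+o(1)}$ |
| $a\exp(\ln^b(1/a))$, $1/2<b<1$ | none |
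| $a^b$, $0\le b<1$ | none |

Part (iii) shows that, on these problems, strong convexity does not improve the excess risk exponent $1/2$ known for general convex losses [9]. In contrast, a suitable $\lambda>0$ gives a polynomial RKHS-norm rate for every $\omega$ when $r=1$; see the remark at the end of Section II. The lower bounds concern the last iterate and the loss $V_\omega$. We make no lower-bound claim for averaged iterates or for the misclassification error.

Both proofs pass through the gradient flow of $\mathcal E$. Convex gradient flows with a minimizer converge weakly [10], and Baillon [11] showed that they need not converge strongly. Our lower bound uses his idea of driving the flow through infinitely many directions at little cost in norm, in a form related to Hundal's cone [12]. Here this must be done with a prescribed strongly convex scalar loss, under a source condition, and at the least possible cost. We also use Bohman's window [13], the treatment of a nonsmooth function as a smooth one with an additive error [14], and the comparison of evolutions through variational inequalities [15].

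## II. PROOFS

Unmarked norms and inner products are those of $H_K$. Put $F(u)=\mathcal E(f^*+u)-\mathcal E(f^*)$, and let $u(\tau)$ solve

$$\dot u\in-\partial F(u),\qquad u(0)=-f^* .$$

The properties (A1)–(A3) of this flow are recalled in the Appendix. Write $\bar\tau=\sum_{t\le T}\eta_t$ and $Q=\sum_{t\le T}\eta_t^2$, so that $\bar\tau^2\le TQ$.

**Lemma 1.** Let $V\in\mathcal V_\omega$, $f^*\in H_K$, $\lambda=0$ and $Q\le1$. Then $E\|f_{T+1}-f^*-u(\bar\tau)\|^2\le CQ$.

*Proof.* Put $e_t=f_t-f^*$ and $\bar e_t=u(\eta_1+\dots+\eta_{t-1})$. Since $F$ decreases along the flow, (A1) gives

$$\|\bar e_{t+1}-e_t\|^2\le\|\bar e_t-e_t\|^2+2\eta_t\big(F(e_t)-F(\bar e_{t+1})\big).$$

Convexity of $V$ and the bound $|G(a)|\le C(1+|a|)$ give

$$E_{z_t}\|e_{t+1}-\bar e_{t+1}\|^2\le\|e_t-\bar e_{t+1}\|^2+2\eta_t\big(F(\bar e_{t+1})-F(e_t)\big)+C\eta_t^2(1+\|e_t\|^2).$$

The terms containing $F$ cancel when the two inequalities are added. Since $\|\bar e_t\|\le\|f^*\|$, each step multiplies $1+E\|e_t-\bar e_t\|^2$ by at most $1+C\eta_t^2$. ∎

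In logarithmic time, each spectral component of $u$ is essentially confined to an interval of length about $W$. Wirtinger's inequality measures the cost of this confinement.

**Lemma 2.** Given $\varepsilon,A,C_0>0$, the following holds for all large $W_0$. Let $\ell\ge W_0$ and $a\in\mathbb R$. Let $\psi>0$ be locally Lipschitz, with $0\le\psi'\le AW_0^{-2}\psi$ on $\mathbb R$ and $\psi'\le A\ell^{-2}\psi$ on $[a,\infty)$. For a locally absolutely continuous $Y$ with a limit at $-\infty$, put

$$P=\int\psi Y'^2,\qquad R=\int_{-\infty}^a\psi e^{a-\theta}Y'^2+\int_{a+\ell}^\infty\psi Y^2,\qquad Z=\psi(a)Y(-\infty)^2.$$

Then

$$\int\psi'Y^2\le(1+2\varepsilon)A\pi^{-2}P+\varepsilon R/C_0+3Z .$$

*Proof.* Assume $\alpha:=AW_0^{-2}\le1/2$. For $\theta\le a$ we have $\int_{-\infty}^\theta e^{\vartheta-a}\psi(\vartheta)^{-1}d\vartheta\le2e^{\theta-a}/\psi(\theta)$. By the Cauchy–Schwarz inequality,

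$$Y(\theta)^2\le2Y(-\infty)^2+4Re^{\theta-a}/\psi(\theta).$$

Hence $\int_{-\infty}^a\psi'Y^2\le2Z+4\alpha R$ and $\psi(a)Y(a)^2\le2Z+4R$.

Choose $b\in[a+\ell,a+\ell+1]$ with $\psi(a)Y(b)^2\le R$. We have $\int_b^\infty\psi'Y^2\le\alpha R$. On $[a,b]$, Wirtinger's inequality for $Y$ minus its linear interpolant gives

$$\|Y\|_{L^2[a,b]}\le\frac{\ell+1}\pi\|Y'\|_{L^2[a,b]}+\sqrt{\ell+1}\,\max(|Y(a)|,|Y(b)|).$$

Therefore

$$\int_a^b\psi'Y^2\le\frac A{\ell^2}e^{A(\ell+1)/\ell^2}\Big[(1+\varepsilon)\frac{(\ell+1)^2}{\pi^2}P+(1+\varepsilon^{-1})(\ell+1)(2Z+4R)\Big].$$

Add the three bounds and take $W_0$ large. ∎

**Lemma 3.** Let $V\in\mathcal V_\omega$ and assume (2). If $W$ is unbounded, then for every $\Lambda<4\pi^2$,

$$\|u(\tau)\|^2\le C\exp\{-\Lambda I(\tfrac12\ln\tau)\},\qquad\tau\ge1 .$$

If $W$ is bounded, $\|u(\tau)\|$ decays polynomially.

*Proof.* If $\omega(0+)>0$, then $I$ is bounded and the claim is trivial. Otherwise $V$ is $C^1$, and $\dot u=-L_K\zeta$, where $\zeta(x)$ is the derivative of the conditional risk at $f^*(x)+u(x)$. That derivative vanishes at $f^*(x)$. Thus, pointwise, $\zeta u\ge cu^2$ and $|\zeta|\le L(|u|+\omega(|u|))$. Separating the cases $|u|\ge e^{-s}$ and $|u|<e^{-s}$ gives, for any $s\ge0$,

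$$e^{-W(s)}\|\zeta\|_\rho^2\le L\langle\zeta,u\rangle_\rho+L^2e^{W(s)-2s}.\tag{6}$$

Fix $0<A<2\pi^2$, and fix $0<\varepsilon\le2r-1$ so small that

$$\vartheta_0:=(1+2\varepsilon)(1+\varepsilon)A/(2\pi^2)+\varepsilon<1 .$$

Put $C_0=1/(2c)+L/2$, and take $W_0$ from Lemma 2 with $AW_0^{-2}\le\varepsilon$. Let $s(\theta)=0$ for $\theta\le0$. For $\theta>0$ define $s=s(\theta)$ by

$$2s-W(s)+W(0)=(1+2\varepsilon)\theta .$$

Then $s(\theta)\ge\theta/2$, and $U(\theta)=\max\{W(s(\theta)),W_0\}$ is continuous and nondecreasing. Given $\theta_1>0$, let $\psi(\theta)=\exp(A\int_0^\theta U^{-2})$ on $[0,\theta_1]$, and extend $\psi$ continuously by constants on both sides.

Let $e_i$ be the $H_K$-orthonormal eigenfunctions of $L_K$ with eigenvalues $\sigma_i>0$. The flow stays in their closed span. With $\tau=e^\theta$, put

$$Y_i(\theta)=\langle u(\tau),e_i\rangle,\qquad M=\sum_iY_i^2,\qquad D=-M'=2\tau\langle\zeta,u\rangle_\rho .$$

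Integration by parts gives

$$J:=\int\psi D\le\|f^*\|^2+\int\psi'M<\infty.\tag{7}$$

The function $\Phi=\tau F(u(\tau))$ vanishes at $-\infty$ and satisfies $0\le\Phi\le D/2$ by convexity. By (A2), $\sum_iY_i'^2=\Phi-\Phi'$. Hence

$$\sum_i\int\psi Y_i'^2\le\int(\psi+\psi')\Phi\le\tfrac12(1+\varepsilon)J.\tag{8}$$

Strong convexity gives $\sum_i\sigma_ie^\theta Y_i^2=\tau\|u\|_\rho^2\le D/(2c)$. Bessel's inequality in $L^2(\rho_X)$ and (6) give

$$\sum_i\frac{Y_i'^2}{\sigma_ie^{\theta+U(\theta)}}\le\tau e^{-U(\theta)}\|\zeta\|_\rho^2\le\frac L2D+L^2e^{W(0)}\min(e^\theta,e^{-2\varepsilon\theta}).$$

Apply Lemma 2 to $Y_i$, with $a_i+U(a_i)=\ln(1/\sigma_i)$ and $\ell_i=U(a_i)$. For $\theta\le a_i$ we have $\sigma_i^{-1}e^{-\theta-U(\theta)}\ge e^{a_i-\theta}$. For $\theta\ge a_i+\ell_i$ we have $\sigma_ie^\theta\ge1$. Since $\psi\le\max(1,e^{\varepsilon\theta})$, the last two estimates yield $\sum_iR_i\le C_0J+C$. Also $\psi(a_i)\le\max(1,\sigma_i^{-\varepsilon})$, so $\sum_iZ_i\le C$ by (2).

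With (8) we obtain $\int\psi'M\le\vartheta_0J+C$. By (7), $\int\psi'M\le C$ uniformly in $\theta_1$. As $M$ is nonincreasing, $M(\theta_1)\psi(\theta_1)\le C$.

For bounded $W$ this is polynomial decay. For unbounded $W$ we have $U=W\circ s$ eventually, and the change of variable $\theta\mapsto s$ gives

$$\int_0^{\theta_1}U^{-2}\ge\frac1{1+2\varepsilon}\int_0^{s(\theta_1)}\frac{2-W'}{W^2}-C\ge\frac{2I(\theta_1/2)}{1+2\varepsilon}-C .$$

Take $A$ close to $2\pi^2$ and $\varepsilon$ small. ∎

We now build a slow flow, in which the error is handed along a chain of nearly parallel vectors. Assume that $W$ is unbounded and $V=V_\omega$. Fix $0<\varepsilon<1/4$ and a large integer $m_1$.

Until the end of Lemma 6, constants $C$ depend only on $\varepsilon$ and $\omega$, and the constant in $O(\varepsilon)$ is absolute. The symbol $o(1)$ denotes a quantity that tends to zero as $m_1\to\infty$, uniformly over all site indices $j\ge m_1$ and all blocks.

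Put

$$\beta=e^{-\varepsilon},\qquad\tau_j=e^{\varepsilon j},\qquad\nu_j=\tau_j^{\varepsilon-1/2},\qquad\bar w_j=W(\ln(1/\nu_j))/(1+2\varepsilon).$$

Define $w_0=\bar w_0$ and $w_{j+1}^{3/2}=\min\{\bar w_{j+1}^{3/2},w_j^{3/2}+1\}$. The sequence $w_j$ is nondecreasing and tends to infinity. It satisfies $w_j=O(j^{2/3})$ and $w_{j+1}-w_j=o(1)$. In particular $e^{w_j}=\tau_j^{o(1)}$, and $w_i/w_j=1+o(1)$ for $|i-j|\le Cw_j$. At the $l$-th index where $w_j\ne\bar w_j$ we have $w_j^{3/2}\ge l$. Therefore

$$\sum_{j\le n}w_j^{-2}\le C+\frac{2+O(\varepsilon)}\varepsilon I(\tfrac12\ln\tau_n),\qquad\frac{\omega(\nu_j)}{\nu_j}\ge e^{(1+2\varepsilon)w_j}-2.\tag{9}$$

Let $d_j=\varepsilon/w_j$, $\xi_j=\sum_{i<j}d_i$ and $v(x)=\sqrt2\sin(\pi x)1_{[0,1]}(x)$. With $\mathbf e_j$ the unit vectors of $\ell^2$, put

$$v_j=\big(v(\cdot-\xi_j),\ d_j^2\mathbf e_j\big)\in L^2(\mathbb R)\oplus\ell^2,\qquad N_j=\lceil(1+\varepsilon)w_j/\varepsilon\rceil .$$

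All the products $\langle v_i,v_j\rangle$ are nonnegative. For large $m_1$ they vanish when $|i-j|\ge N_j-1$.

**Lemma 4.** For large $m_1$ and $n\ge m_1$ there is a vector $b_n=A_n(v_n-\mu_nv_{n+1})$ such that

$$\langle b_n,v_j\rangle\le\beta^{j-n}\quad(j\ge m_1),\qquad\text{with equality for }j=n,\ n+1 .$$

Moreover $\|b_n\|^2\le A_n$, and

$$A_n=(1+o(1))\frac{1-\beta}{\pi^2d_n^2},\qquad1-\mu_n=(1+o(1))\frac{\pi^2d_n^2}2\cdot\frac{1+\beta}{1-\beta}.\tag{10}$$

*Proof.* For $i\ne j$ we have $\langle v_i,v_j\rangle=B(\xi_i-\xi_j)$, and $\|v_j\|^2=1+d_j^4$. Here

$$B(x)=\big[(1-|x|)\cos\pi x+\pi^{-1}\sin\pi|x|\big]1_{|x|\le1}.$$

The function $B$ is log-concave, being a convolution of log-concave functions. It satisfies $B(x)=1-\pi^2x^2/2+O(|x|^3)$ and $|B'(x)|\le\pi^2|x|$. Solving the two equalities gives (10) and $\|b_n\|^2=A_n(1-\mu_n\beta)$.

For fixed $i$, the expansion of $B$ gives

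$$\langle b_n,v_{n+i}\rangle=1-i(1-\beta)+o(1),$$

and $1-i(1-\beta)<\beta^i$ for integers $i\ne0,1$. It remains to treat large $|i|$ uniformly.

Fix $i_0>1/(1-\beta)$. The inner product is negative at $i_0$. Since $B(x)/B(x-d_n)$ is nonincreasing where defined, it is nonpositive for all $i\ge i_0$. For $i=-l<0$, use $d_j/d_{j+1}\le e^{\varepsilon/2}$ to get

$$\langle b_n,v_{n-l}\rangle\le A_n(1-\mu_n)+\pi^2A_nd_n(\xi_{n+1}-\xi_{n-l})\le C(l+2)e^{\varepsilon l/2}.$$

This is below $\beta^{-l}$ once $l$ exceeds a constant. ∎

Group the indices into blocks $[m_k,n_k]$ as follows. Let $n_1=m_1+1$. Given $n_k$, let $m_{k+1}$ be the least index with $\tau_{m_{k+1}}\ge w_{n_k}^{13}\tau_{n_k}$. For $k\ge2$, let $n_k$ be the least $n$ with $\sum_{m_k\le j<n}d_j^2\ge1$. If there is none, put $n_k=\infty$; this block is then the last. Set

$$S_k=\tau_{m_k}/w_{m_k}^{12},\qquad\Pi_k=\prod_{m_k\le j<n_k}\mu_j .$$

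Then $\Pi_k\ge1/C$ and $S_{k+1}\asymp w_{n_k}\tau_{n_k}$. Also $\sum w_j^{-2}\le C$ over each block.

Let $E_k$ be the closed span of the $v_j$ in block $k$. The projections $v_j^*$ of $(0,d_j^{-2}\mathbf e_j)$ onto $E_k$ are biorthogonal to these $v_j$, and $\|v_j^*\|\le d_j^{-2}$. Form the orthogonal direct sum

$$\mathcal H=\mathbb R\oplus E_1\oplus E_2\oplus\cdots,\qquad f^*=(1,-v_{m_1},0,\dots).$$

The inputs will be points of $\mathcal H$, with $f(x)=\langle f,x\rangle$. We write $z$ for the first coordinate of $u\in\mathcal H$.

Call a point $x$ *regular* if $|f^*(x)|\le3/4$. At such a point, choose the label law so that $f^*(x)$ minimizes the conditional risk. Concavity of $\omega$ shows that, for $a>0$, the subgradients of $\Omega$ at $a+q$ lie within $|q|\omega(a)/a$ of $\omega(a)$. Hence the conditional excess risk $\phi$ at a regular point, as a function of $q=u(x)$, satisfies

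$$\phi(0)=0,\qquad\phi(q)\ge q^2/2,\qquad|\partial\phi(q)|\le C|q|.\tag{11}$$

Points with $f^*(x)$ close to 1 behave differently.

**Lemma 5.** Let $s=s'+s''$ with $s'\in E_k$ and $s''\in E_{k+1}$. Let $a>0$ and $0\le\varphi<\kappa$, and let $\nu>0$ and $\nu\|s\|/a$ be small. There are a labelled point $x=(x^0,\nu s/a)$ with $|x^0-1|\le\nu+2\nu\|s\|/a$, and three regular points, with the following properties.

Their total mass is at most $Ca^2\kappa/\nu^2$, their second moment operator is block diagonal, and $f^*$ minimizes the conditional risk at each of them. They contribute

$$a^2h(\langle x,u\rangle/\nu)+R(u)$$

to $F$, where $h$ and $R$ are convex and nonnegative. The function $h$ satisfies

$$h(q)\le\varphi q\ \ (q\ge0),\qquad h(q)\le C\kappa(1+q^2),\tag{12}$$

$$h(q)\ge(\varphi-\kappa b)q-\kappa b^2/2-\varphi^2/\kappa\qquad(q\in\mathbb R,\ 0\le b\le1).\tag{13}$$

With $\kappa'=\kappa\nu/\omega(\nu)$ and $[u]=|\langle s',u\rangle|+|\langle s'',u\rangle|+a|z|/\nu$, we have $R(u)\le C\kappa'[u]^2$. The $E_{k+1}$-component of any subgradient of $R$ has norm at most $C\kappa'[u]\|s''\|$.

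*Proof.* Put $\Omega_\nu(q)=\Omega(\nu q)/(\nu\omega(\nu))$. For $q>0$ its derivative lies between $\min(q,1)$ and $\max(q,1)$. Choose $q_0\ge0$ with $\varphi/\kappa\in\partial\Omega_\nu(q_0)$. Then $q_0\le\varphi/\kappa$ and $\Omega_\nu(q_0)\le(\varphi/\kappa)^2$.

Choose $x^0$ so that $f^*(x)=m:=1-\nu q_0$. Define $p=\rho(y=1\mid x)$ by

$$p\big(\nu q_0+\omega(\nu)\varphi/\kappa\big)=(1-p)\big(1+m+\omega(1+m)\big).$$

Then $p\ge1/2$, and $m$ minimizes the conditional risk. Give $x$ the mass $a^2\kappa/(p\nu\omega(\nu))$. Expanding the conditional risk about $m$, the term $\Omega$ for the label $1$ contributes $a^2h(\langle x,u\rangle/\nu)$, where

$$h(q)=\kappa\big[\Omega_\nu(q_0-q)-\Omega_\nu(q_0)\big]+\varphi q .$$

The remaining part of the conditional excess risk satisfies (11). The bounds (12) are immediate, and (13) follows from $\Omega_\nu(q_0-q)\ge\Omega_\nu(-q)\ge-bq-b^2/2$.

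Finally add the points $\frac12(x^0,\nu(\pm s'\pm s'')/a)$ for the three sign patterns other than $(+,+)$, each with four times the mass of $x$. They are regular, and they cancel the off-diagonal second moments. The bounds on $R$ follow from (11). ∎

We call these four points a *switch* with data $(s,a,\nu,\kappa,\varphi)$. It strongly resists negative values of $\langle s,u\rangle$. On positive values its part $h$ exerts only a bounded friction.

**Lemma 6.** Let $\Lambda>4\pi^2$. For suitable $\varepsilon$ and $m_1$ there is a countable, relatively compact set of labelled points in $\mathcal H$, of total mass below $2/3$, with the following properties. The function $f^*$ minimizes the conditional risk at every point. The second moment operator maps $\mathbb R\oplus E_1$ onto itself. Moreover:

(a) There is a $c_2>0$ with $\|u(\tau)\|^2\ge c_2\exp\{-\Lambda I(\frac12\ln\tau)\}$ for $\tau\ge1$.

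(b) For each $\alpha>0$ and all large $\tau$, there are $\tau',\tau''\in[\tau,\tau^{1+\alpha}]$ with $\|u(\tau')-u(\tau'')\|\ge\tau^{-\alpha}$.

*Proof.* The points are arranged in levels. Level 0 is the regular point $(1/2,0)$ with mass $1/2$. Level $k\ge1$ depends on an amplitude $a_k$. With $m=m_k$ and $n=n_k$, it consists of:

- for each $j$ in the block, the switch $(v_j^*,a_k,\nu_j,\kappa_j,1/\tau_j)$, where $\kappa_j=w_j^6/\tau_{\max(m,j-N_j)}$;
- if $n<\infty$, the *link*, which is the switch $(v_{m_{k+1}}-v_n,a_k,\nu_n,w_n^3/\tau_n,0)$;
- if $n<\infty$, the regular *damping points* $(0,\nu_ne)$, each of mass $1/(\tau_n\nu_n^2)$, where $e$ runs through an orthonormal basis of $E_k$.

Let $F_k$ be the contribution of level $k$. Let $u_k$ be the flow of $F_0+\dots+F_k$ started at $-f^*$. It stays in $\mathbb R\oplus E_1\oplus\dots\oplus E_k\oplus\mathbb Rv_{m_{k+1}}$. We *define* $a_{k+1}$ as the coefficient of $v_{m_{k+1}}$ in $u_k(S_{k+1})$. Thus $a_1=1$ and all $|a_k|\le2$. Since $F_0\ge z^2/16$, (A2) shows that all these flows satisfy

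$$\int_0^\infty z^2\le C,\qquad z(\tau)^2\le C/\tau.\tag{14}$$

We prove by induction that

$$\Pi_{k-1}a_{k-1}/200\le a_k\le2a_{k-1}\quad(k\ge2),\tag{15}$$

$$\|u_{k-1}(S_k)-a_kv_{m_k}\|=o(a_k),\qquad\|P_{E_k}u_{k-1}(\tau)\|\le Ca_k\quad(\tau\le S_k),\tag{16}$$

where $P_{E_k}$ is the orthogonal projection. For $k=1$, (16) follows from (14). Suppose that the claims hold up to $k$. Then $a_k\ge C^{-k}\ge\tau_{m_k}^{-o(1)}$, so Lemma 5 applies to level $k$. Write $a=a_k$ and $\Pi=\Pi_k$.

*Step 1: level $k$ has little effect before time $S_k$.* At most $Cw_m$ indices of the block have $j-N_j\le m$, and beyond them $\kappa_j$ decays geometrically. Summing over the switches of the level therefore gives

$$\sum\kappa(1+\|s\|^2)\le Cw_m^{11}/\tau_m,\qquad\sum\kappa/\nu^2\le\tau_m^{-\varepsilon}.$$

By Lemma 5 and (11), if the component of $u$ in $E_k\oplus E_{k+1}$ has norm at most $M$, then

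$$F_k(u)\le\frac{C(a_k^2+M^2)}{w_{m_k}S_k}+Ca_k^2\tau_{m_k}^{-\varepsilon}z^2.\tag{17}$$

Now (A3), (14) and (16) give $\|u_k-u_{k-1}\|=o(a)$ on $[0,S_k]$. In particular $\|u_k(S_k)-av_m\|=o(a)$.

*Step 2: transport through the block.* Define a path $\gamma$ in $E_k$ with $\gamma(S_k)=v_m$. In stage $i$, for $m\le i<n$, it moves with velocity $-b_i/\tau_i$ from $H_iv_i$ to $H_{i+1}v_{i+1}$. Here $H_m=1$ and $H_{i+1}=\mu_iH_i$. The stage lasts $H_i\tau_i/A_i\asymp\tau_i/w_i^2$. If $n<\infty$, the path reaches $\Pi v_n$ after a time $D\asymp\tau_n/w_n^2$, hence before $S_{k+1}$. If $n=\infty$, it runs forever.

Put $g_j=-\langle\dot\gamma,v_j\rangle$, so that $-\dot\gamma=\sum_jg_jv_j^*$. In stage $i$, $g_j=0$ unless $|i-j|<N_j$. Lemma 4 gives

$$-\kappa_jw_j^{-4}\le g_j\le1/\tau_j\le\kappa_jw_j^{-4},$$

with $g_j=1/\tau_j$ whenever $\langle v_j^*,\gamma\rangle\ne0$. The function $h_j$ of the $j$-th switch therefore satisfies

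$$h_j(q)\ge g_jq-3|g_j|w_j^{-4}.\tag{18}$$

Indeed, (13) gives (18) at the two endpoints of the range of $g_j$, and $h_j\ge0$ gives it at $g_j=0$. Convex combinations give the other values.

Let $\tilde F$ be $F_0+\dots+F_k$ without the term $a^2h$ of the $k$-th link. Let $\tilde R$ be the sum of all its terms other than those of type $h$. The $h$-terms of earlier levels vanish at $a\gamma$, because $\langle v_m,\gamma\rangle\ge0$. By (12),

$$\tilde F(a\gamma)\le-a^2\langle\dot\gamma,\gamma\rangle+\tilde R(a\gamma).$$

By (18), for every $u$,

$$\tilde F(u)\ge-a\langle\dot\gamma,u\rangle-3a^2\sum_j\frac{|g_j|}{w_j^4}+\frac{z^2}{16}-2a^2|z|\sum_j\frac{|g_j|}{\nu_j}.$$

By the sum rule for subgradients, the omitted term adds $\chi(\tau)ax/\nu_n$ to $\dot u_k$. Here $x$ is the point of the link, $\chi\ge0$, and $\chi=0$ when $\langle x,u_k\rangle>0$. The inner product of this force with $u_k-a\gamma$ is thus at most $a\chi\langle v_n,\gamma\rangle$. If $n=\infty$, the term is absent. Using the subgradient inequality for $\tilde F$ and maximizing over $z$, we obtain

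$$\frac d{d\tau}\frac12\|u_k-a\gamma\|^2\le3a^2\sum_j\frac{|g_j|}{w_j^4}+Ca^2\Big(\sum_j\frac{|g_j|}{\nu_j}\Big)^2+\tilde R(a\gamma)+a\chi\langle v_n,\gamma\rangle.\tag{19}$$

The first three terms have integral $o(a^2)$ along the whole path, for these reasons.

- Each $g_j$ is nonzero in at most $2N_j$ stages, and $\int|g_j|\le1$ in each. The first term contributes at most $Ca^2\sum_jw_j^{-3}=o(a^2)$.
- In stage $i$ the second term is at most $a^2\tau_i^{-1-2\varepsilon+o(1)}$, and the stage lasts less than $\tau_i$.
- The part $R$ of the $j$-th switch is nonzero only in stages $j-1$ and $j$. By (9) it contributes at most $Ca^2\kappa_j\tau_j\nu_j/\omega(\nu_j)\le Ca^2w_j^6e^{-\varepsilon w_j}$. These bounds sum to $o(a^2)$ over the block.
- The damping points and the part $R$ of the $k$-th link contribute at most $Ca^2D/\tau_n=o(a^2)$.
- The part $R$ of the previous link vanishes after stage $m+N_m$. By (9) it contributes at most $Ca^2w_m^{16}e^{-(\varepsilon-o(1))w_m}$.

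All other terms of $\tilde R(a\gamma)$ are zero. Consequently

$$\|u_k-a\gamma\|=o(a)\tag{20}$$

for as long as $\langle v_n,\gamma\rangle=0$, and for all time if $n=\infty$. In the latter case the construction ends. Suppose from now on that $n<\infty$.

*Step 3: the link passes on a fixed fraction of the error.* Let $J=\int_{S_k}^{S_{k+1}}\chi$. We claim that $J>a\Pi/100$.

The product $\langle v_n,\gamma\rangle$ is nonzero only in the last $N_n$ stages. There it is at most $2\Pi$, because $N_nd_n^2=o(1)$. If $J\le a\Pi/100$, then (19) gives

$$\|u_k(S_k+D)-a\Pi v_n\|\le a\Pi/4 .$$

At this time $|z|/\nu_n=o(1)$ by (14), so $\langle x,u_k\rangle/\nu_n\le-\Pi/2$. By (13) with $b=\Pi/2$, the link contributes at least $a^2w_n^3\Pi^2/(8\tau_n)$ to the energy. But (A2) bounds the whole energy by $\|u_k(S_k)\|^2/(2D)\le Ca^2w_n^2/\tau_n$. This is a contradiction for large $m_1$.

The coefficient of $v_{m_{k+1}}$ in $u_k$ is $o(a)$ at time $S_k$. The force $\chi$ adds $J$ to it. By Lemma 5, (9) and (14), the part $R$ of the link changes it by at most

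$$Ca\,\frac{w_n^3}{\tau_n}\,e^{-w_n}\big(S_{k+1}+\sqrt{S_{k+1}}/\nu_n\big)=o(a).$$

Thus $a_{k+1}\ge a\Pi/200$. Also $a_{k+1}\le\|u_k(S_k)\|\le2a$. This proves (15) for $k+1$.

*Step 4: everything else is damped.* Level 0 and the damping points bound the energy below by $1/(2\tau_n)$ times the squared norm of the component in $\mathbb R\oplus E_1\oplus\dots\oplus E_k$. By (A2), at time $S_{k+1}$ this squared norm is at most

$$Ca^2\tau_n/(S_{k+1}-S_k)\le Ca^2/w_n=o(a_{k+1}^2).$$

The $E_{k+1}$-component of $u_k$ has norm at most $2a\le Ca_{k+1}$. This follows from Step 1 before $S_k$, and from the monotonicity of $\|u_k\|$ afterwards. Hence (16) holds for $k+1$. These estimates use only (15), $\|u_k(S_k)\|\le2a$ and $\|u_k-u_{k-1}\|\le a$ on $[0,S_k]$, so their constants do not deteriorate with $k$. The induction is complete.

*Step 5: the full flow.* The total mass of the levels $k\ge1$ is $o(1)$. Their points accumulate only at $(1,0)$, $(1/2,0)$ and $0$. The second moment operator is block diagonal, and it is positive definite on the three-dimensional space $\mathbb R\oplus E_1$.

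Let $n_k<\infty$. Apply (17) along $u_k$ to all levels $l>k$. We have $a_l\le2^{l-k}a_k$, while the ratios $S_l/S_{l+1}$ and $\tau_{m_l}/\tau_{m_{l+1}}$ are $o(1)$. So the bounds are summable, and (A3) gives

$$\|u-u_k\|=o(a_k)\quad\text{on }[0,S_{k+1}].\tag{21}$$

Hence $\|u(\tau)\|\ge\|u(S_{k+1})\|\ge a_k/C$ for $\tau\le S_{k+1}$. If $n_k=\infty$, then $u=u_k$, and (20) gives the same lower bound for all $\tau$.

Every finite block after the first has $\sum d_j^2\ge1$, and $\frac12(1+\beta)/(1-\beta)=1/\varepsilon+O(\varepsilon)$. By (15), (10) and (9),

$$\ln\frac1{a_k}\le C+\frac{\pi^2+O(\varepsilon)}\varepsilon\sum_{j\le n_{k-1}}d_j^2\le C+(2\pi^2+O(\varepsilon))I(\tfrac12\ln S_k).$$

This proves (a) when $\varepsilon$ is small.

For (b), consider the indices $j$ with $\tau^{1+\alpha/3}\le\tau_j\le\tau^{1+2\alpha/3}$. Their number has order $\ln\tau$, while $N_j=O(j^{2/3})$. The gaps between blocks are shorter than the neighbouring $N_j$, and every block $k\ge2$ has at least $w_{m_k}^2$ indices. So, for large $\tau$, two of these indices lie in one block, precede the stages where $\langle v_{n_k},\gamma\rangle\ne0$, and have orthogonal vectors $v_j$. Their stages begin at times in $[\tau,\tau^{1+\alpha}]$. By (20) and (21), the values of $u$ at these times are at distance at least $a_k/C$. This exceeds $\tau^{-\alpha}$ for large $\tau$, since $I(s)/s\to0$. ∎

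**Proof of Theorem 1.** For the given steps, $\bar\tau=T^{1/2-\varepsilon}$ and $Q=T^{-2\varepsilon}$. Suppose that $W$ is unbounded, and choose $\max(\Lambda,0)<\Lambda'<4\pi^2$. Lemmas 1 and 3 bound the error by

$$C\exp\{-\Lambda'I((1-2\varepsilon)\tfrac14\ln T)\}+CT^{-2\varepsilon}.$$

Since $I$ is concave, $I((1-2\varepsilon)s)\ge(1-2\varepsilon)I(s)$. Since $I(s)/s\to0$, the second term is negligible. Choosing $(1-2\varepsilon)\Lambda'\ge\Lambda$ gives (4). If $W$ is bounded, both lemmas give polynomial bounds. ∎

**Proof of Theorem 2.** We add label noise to the problem of Lemma 6 in order to exclude large steps. Let $C_1$ be the constant in (11), and put

$$\delta(s)=\sup_T\delta_T\min(1,\sqrt T/s).$$

This function decreases to zero. For each $l\ge0$, split $\delta(2^l)-\delta(2^{l+1})$ into finitely many positive numbers below $2^{-l-3}/C_1$. Let $(\sigma_i)$ list all these numbers, together with $1/(j\ln^2j)$ for $j\ge2$. The sequence is summable. For $s\ge1$ and $\alpha>0$, its sums over the indices with $4C_1\sigma_is\le1$ satisfy

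$$\sum\sigma_i\ge\max\{\delta(s),\,c_3/\ln(2+s)\},\qquad\sum\sigma_i^2\ge c_\alpha s^{-1-\alpha},\tag{22}$$

with positive constants $c_3,c_\alpha$.

Write $\sigma_i=p_i\ell_i^2$ with $\sum p_i=1/4$ and $\ell_i\to0$. Enlarge $\mathcal H$ by an orthogonal copy of $\ell^2$, and add the points $\ell_i\mathbf e_i$ with masses $p_i$ and fair labels. Put the remaining mass at $0$, also with fair labels. These additions do not change the flow.

The closure $X$ of the set of all points is a countable compact metric space, so it is homeomorphic to a subset of $\mathbb R$. The kernel $K(x,x')=\langle x,x'\rangle$ is a Mercer kernel on it. Its RKHS is the closed span of $X$, on which $L_K$ is the second moment operator. By Lemma 6, $f^*$ is a sum of at most three eigenfunctions with positive eigenvalues.

Let $Y_t=\langle f_t,\mathbf e_i\rangle$. Since $G(-|q|)\le-1$, (1) and (11) give

$$EY_{t+1}^2\ge(1-2C_1\sigma_i\eta_t)EY_t^2+\tfrac12\sigma_i\eta_t^2 .$$

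Hence $EY_{T+1}^2\ge\sigma_iQ/4$ whenever $4C_1\sigma_i\bar\tau\le1$. With $s=\max(\bar\tau,\sqrt T)$, (22) yields

$$E\|f_{T+1}-f^*\|^2\ge\frac Q4\max\Big\{\delta(s),\frac{c_3}{\ln(2+s)}\Big\},\qquad EF(f_{T+1}-f^*)\ge\frac{c_\alpha Q}{8s^{1+\alpha}}.\tag{23}$$

Note also that $Q\ge\min(Q,1)\,s^2/T$.

(i) Let $\Delta=\|u(\sqrt T)\|^2\le\|f^*\|^2$, and let $c_4>0$ be small. If $Q\le c_4\Delta$, then $\bar\tau\le\sqrt T$. Lemma 1 then bounds the error below by $\Delta/2-CQ\ge\Delta/4$. Otherwise $Q\ge c_4\Delta s^2/T$. Since $\delta(s)\ge\delta_T\sqrt T/s$, (23) bounds the error below by $c_4\Delta\delta_T/4$. Lemma 6(a) now gives (5).

(ii) By Lemma 6(a), $\Delta_0=\inf_\tau\|u(\tau)\|^2>0$. For square-summable steps, choose $t_0$ with $\sum_{t>t_0}\eta_t^2\le c_4\Delta_0$. With positive probability the first $t_0$ inputs all equal $0$, and then $f_{t_0+1}=0$. Conditionally on this event, Lemma 1 bounds the error below by $\Delta_0/4$ for all $T\ge t_0$. For $\eta_t=\eta_1t^{-\theta}$ with $\eta_1>0$ and $0\le\theta\le1/2$, we have $Q\ge\eta_1^2\ln T$ and $s=O(T)$, so (23) applies.

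(iii) Let $0<\alpha<1$ and let $T$ be large. If $Q>T^{-2\alpha}$, then (23) bounds the expected excess risk below by a constant times $T^{-1/2-3\alpha}$.

Otherwise $\bar\tau\le\sqrt T$. By Lemma 1, with probability at least $1/2$ the point $f_{T+1}-f^*$ lies within $CT^{-\alpha}$ of $u(\bar\tau)$. The flow restarted from this point stays that close to $u(\bar\tau+\cdot)$. By Lemma 6(b) with $\tau=\sqrt T$, it moves a distance at least $T^{-\alpha/2}/2$ within time $T^{(1+\alpha)/2}$. By (A2), its initial energy is at least $T^{-1/2-3\alpha/2}/4$. Since $\alpha$ is arbitrary, (iii) follows. ∎

**Remark.** The following standard argument shows that the obstruction is specific to $\lambda=0$. Let $V\in\mathcal V_\omega$ for any $\omega$, and let (2) hold with $r=1$. Comparing the regularized risks of $f_\lambda$ and $f^*$ shows that $e=f_\lambda-f^*$ satisfies

$$\tfrac c2\|e\|_\rho^2+\tfrac\lambda2\|e\|_K^2\le\lambda\|g\|_\rho\|e\|_\rho .$$

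Hence $\|e\|_K^2\le\lambda\|g\|_\rho^2/c$. For a constant step $\eta$ and $\lambda\le1$, the numbers $r_t=E\|f_t-f_\lambda\|_K^2$ satisfy $r_{t+1}\le(1-2\eta\lambda+C\eta^2)r_t+C\eta^2$. Taking $\lambda=T^{-1/3}$ and $\eta=T^{-2/3}\ln T$ gives $E\|f_{T+1}-f^*\|_K^2=O(T^{-1/3}\ln T)$.

## APPENDIX: GRADIENT FLOWS OF CONVEX FUNCTIONS

Let $F$ be a continuous convex function on a Hilbert space, with $F\ge F(0)=0$. By [16, Chapter III], each initial point has a unique locally Lipschitz solution of $\dot u\in-\partial F(u)$. The distance between two solutions is nonincreasing, and $\frac d{d\tau}F(u)=-\|\dot u\|^2$ almost everywhere.

The subgradient inequality gives, for every $v$,

$$\frac d{d\tau}\frac12\|u-v\|^2\le F(v)-F(u).\tag{A1}$$

In particular $\|u\|$ is nonincreasing. For $0\le\tau'<\tau$ we also obtain

$$\begin{gathered}\frac d{d\tau}F(u)=-\|\dot u\|^2,\qquad\int_0^\infty F(u)\le\frac{\|u(0)\|^2}2,\\ F(u(\tau))\le\frac{\|u(\tau')\|^2}{2(\tau-\tau')},\qquad\|u(\tau)-u(\tau')\|^2\le(\tau-\tau')F(u(\tau')).\end{gathered}\tag{A2}$$

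Finally, let $F=F_1+F_2$ with $F_1,F_2$ continuous and convex and $F_2\ge0$. Let $u$ and $u_1$ be the flows of $F$ and $F_1$ from the same point. Adding their subgradient inequalities gives

$$\|u(\tau)-u_1(\tau)\|^2\le2\int_0^\tau F_2(u_1).\tag{A3}$$
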